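# Matching Demand to Supply under Threshold Policies: Lower Bounds and Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almahmoud et al. proposed pricing heuristics for minimizing the mean squared error between demand and supply over $K$ periods when consumers follow threshold policies. We study how far any such method can be improved in the worst case. Every algorithm that sees a window of $W$ periods has approximation ratio at least $2(K-W)+1$, even with randomization, unit demands, constant supply and deadlines of at most two periods. For integer data fixed in advance, a randomized algorithm attains this bound in expectation, up to a constant factor. In contrast, the Greedy heuristic has ratio $\Theta(4^K)$, and the Sliding-Window heuristic has ratio superpolynomial in $K$ whenever $W=o(K)$. Finally, with two threshold policies and unrestricted deadlines, a ratio of $K^{1-\epsilon}$ is NP-hard to achieve even offline, while expected ratio $O(K)$ is achievable online in polynomial time.

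## I. Introduction

A grid that relies on renewable generation needs demand to follow supply. Dynamic pricing offers a way to arrange this without controlling individual appliances. The provider announces one price in each period, and each consumer decides whether to consume or to wait. This is a coarse instrument, since all consumers with the same threshold move together.

Almahmoud et al. [1] formulated the problem of choosing such prices so that the mean squared error (MSE) between demand and supply is minimized. They gave an exact algorithm that is exponential in the maximum deadline, and two heuristics, Greedy and Sliding-Window. On real data the heuristics had average approximation ratios between 1.001 and 1.75. The authors left open how close to optimal the heuristics are in general.

In this work, we bound the worst-case ratios of both heuristics. We also determine, up to a constant factor, the best ratio of a randomized algorithm with the same information. We then show that, once there are two kinds of consumers and long deadlines, knowing the whole future barely improves the ratio achievable in polynomial time, unless NP = RP. Related work is discussed first.

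## II. Literature Review

### A. Price-Response under Threshold Policies

M. Ohannessian et al. [2] modeled consumers who wait until the price falls to a threshold determined by the time left before their deadline. They showed how to estimate the aggregate response from past prices and consumption.

Z. Almahmoud et al. [1] used a simplified form of this model to study peak demand and MSE. Their approximation guarantee concerns uniform pricing for peak demand under Poisson arrivals. For the MSE, they give a reduction from Subset-Sum, which concerns exact optimization. We know of no published approximation guarantee or inapproximability bound for their MSE problem.

### B. Matching Demand to Supply

O. Dalkilic, A. Eryilmaz, and X. Lin [3] reduced the fluctuations caused by opportunistic consumers, in one scheme by giving each consumer a randomly perturbed price. Our algorithms post a single price to all consumers.

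A. Bernstein, N. Bouman, and J.-Y. Le Boudec [4] used error diffusion to track setpoints with discrete devices. In one dimension, their bound on the accumulated error depends on the largest gap between feasible setpoints. We use the same rule in Section V-C. In our setting the feasible loads depend on earlier prices, and we compare with the optimal prices.

### C. Online Algorithms

B. Kalyanasundaram and K. Pruhs [5] showed that greedy online metric matching has an exponential ratio. Our example for Greedy uses the same doubling idea.

The random choice between two neighbors in Section V-A is the Harmonic rule of P. Raghavan and M. Snir [6], which A. Gupta and K. Lewi [7] analyzed for matching on a line. Lemma III.1 is related to the $\ell_1$-contraction principle of M. Crandall and L. Tartar [8]. Lemma V.2 is a version of D. Burkholder's weak-type inequality [9], and is proved here for completeness. Restarting with a doubled estimate is a standard technique.

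### D. Our Contribution

We prove two lower bounds in terms of the horizon. The first is due to limited information and holds in the model of [1] (Theorem IV.1). The second is computational, and uses two threshold policies and long deadlines (Theorem IV.4).

Theorem V.4 shows that, for randomized algorithms, the first bound is tight up to a constant and the exponent in the second is optimal. The key observation is that the errors of a randomized Greedy rule are, up to sign, the increments of a nonnegative supermartingale. Theorems IV.2 and IV.3 show how far the heuristics of [1] are from these limits.

We do not settle the deterministic case. For one policy and $W=1$, we place the best deterministic ratio between $4K-3$ and $4K^2$.

## III. System Model

### A. Problem Formulation

The periods are $k=1,\dots,K$, and the supply in period $k$ is $S(k)$. Consumer $j$ has a demand $d_j$, an arrival period $r_j$, and a last period $D_j$, where $r_j\le D_j\le r_j+N-1$. Her *time to go* in period $k$ is $t=D_j-k+1$.

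A *threshold policy* is a sequence $\tau_1>\dots>\tau_N$. A consumer consumes her whole demand in the first period $k\ge r_j$ in which the price satisfies $\lambda(k)\le\tau_t$. Until then she is *pending*. In [1], all consumers follow one policy. We also allow several policies with a common value of $\tau_1$. Prices never exceed $\tau_1$, so all deadlines are met.

Let $u(k)$ be the total consumption in period $k$, and call $e_k=u(k)-S(k)$ the *error*. The objective is to minimize
$$\mathrm{cost}=\sum_{k=1}^K e_k^2=K\cdot\mathrm{MSE}.$$
We fix optimal prices $\lambda^*$, with errors $e_k^*$ and cost $\mathrm{OPT}$. By the Cauchy–Schwarz inequality,
$$B_k:=\sum_{t\le k}|e_t^*|\le\sqrt{k\cdot\mathrm{OPT}}.\tag{1}$$

### B. Assumptions

Demands and supplies are nonnegative integers. An algorithm has *window* $W$, where $1\le W\le K$, if it sets $\lambda(k)$ knowing only $K$ and the supplies and arrivals up to period $k+W-1$. An arrival reveals the consumer's demand, deadline and policy. An *online* algorithm has $W=1$.

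The *ratio* of an algorithm is the least $\rho$ such that $\mathbb E[\mathrm{cost}]\le\rho\cdot\mathrm{OPT}$ on every instance with horizon $K$. The instance is fixed before the algorithm tosses any coins.

We make no distributional assumption. Our upper bounds therefore apply to every realization of the Poisson arrivals of [1]. Our lower bounds concern the worst case, and not the average over such arrivals.

### C. Comparing Two Price Sequences

A *state* is a nonnegative integer vector $v$, where $v_j$ is the outstanding demand of consumer $j$. We write $v(C)=\sum_{j\in C}v_j$, and $\|\cdot\|$ denotes the $\ell_1$ norm. The states of an algorithm and of $\lambda^*$ at the end of period $k$ are $q_k$ and $q_k^*$. Adding the same arrivals to two states preserves their distance.

The *acceptance set* of a price in period $k$ consists of the consumers with $r_j\le k\le D_j$, pending or not, whose current threshold is at least that price. Posting the price sets these coordinates to zero. The possible acceptance sets in a period form a chain
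$$C^1\subset C^2\subset\dots\subset C^p,$$
which does not depend on the state.

Suppose that the same price, with acceptance set $C$, takes $q$ and $v$ to $q'$ and $v'$. The distance falls by $\sum_{j\in C}|q_j-v_j|$, so
$$|q(C)-v(C)|+\|q'-v'\|\le\|q-v\|.\tag{2}$$
The next lemma covers different prices.

**Lemma III.1.** *Let a price with acceptance set $C$ take $q$ to $q'$ in period $k$, with error $e^*$. Let $0\le v'\le v$, and put $e=\|v-v'\|-S(k)$.*

*(a) If $v'$ vanishes on $C$, then $\|v'-q'\|\le\|v-q\|+e-e^*$.*

*(b) If $v'=v$ outside $C$, then $\|v'-q'\|\le\|v-q\|-e+e^*$.*

*Proof.* Let $\delta_j=|v_j'-q_j'|-|v_j-q_j|$, and note that $e-e^*=\|v-v'\|-q(C)$.

In case (a), we have $\delta_j\le v_j-v_j'$ outside $C$. On $C$, we have $\delta_j=-|v_j-q_j|\le(v_j-v_j')-q_j$.

In case (b), we have $\delta_j=0$ outside $C$. On $C$, we have $\delta_j=v_j'-|v_j-q_j|\le q_j-(v_j-v_j')$.

Summing over $j$ proves both claims. ∎

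## IV. Lower Bounds

### A. A Family of Instances

Our first three theorems use one policy, $N=2$, unit demands and a constant supply $S$. Take positive integers $a_1,\dots,a_{K-1}$, put $a_K=0$, and take integers $c_1,\dots,c_K$. Two groups of consumers arrive in period $k$:

- $a_k$ consumers with time to go 2;
- $S-a_k+c_k$ consumers with time to go 1.

Here $S$ is large enough to make the second number nonnegative. We call this a *chain instance*.

The price in period $k$ decides only whether the first group waits. If $y_k\in\{0,a_k\}$ is the demand that waits, then
$$e_k=c_k+y_{k-1}-y_k,\qquad y_0=y_K=0.\tag{3}$$

### B. Arbitrary Algorithms with a Window

We offer the provider two equally good trajectories that drift apart slowly. Only the last period reveals which one is correct.

**Theorem IV.1.** *Every randomized algorithm with window $W$ has ratio at least $2(K-W)+1$. Every deterministic one has ratio at least $4(K-W)+1$. Both bounds hold on chain instances with $O(K^2)$ consumers.*

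*Proof.* Let $m=K-W$. We may assume that $m\ge1$. Put $g_k=\min\{k,m\}$. For $\xi\in\{-1,1\}$, define a chain instance by $S=2m$ and
$$a_k=2g_k,\quad c_k=g_k-g_{k-1}\quad(1\le k<K),\qquad c_K=-m-\xi m.$$
Let $x_k=y_k-g_k$ for $0\le k<K$, and let $x_K=\xi m$. Then $x_k\in\{-g_k,g_k\}$, and (3) becomes $e_k=x_{k-1}-x_k$.

Each of the first $m$ errors is odd, so these periods cost at least $m$. The choice $x_k=\xi g_k$ costs exactly $m$ in total. Hence $\mathrm{OPT}=m$ for both values of $\xi$.

The two instances differ only in period $K$. When the algorithm chooses $x_m$, its window ends in period $K-1$. Therefore, for one value of $\xi$, the event $x_m=-\xi m$ has probability at least $1/2$. For a deterministic algorithm, it has probability one.

On this event, the sequence $x_m,\dots,x_K$ takes values in $\{-m,m\}$ and changes sign, which costs a further $4m^2$. The expected cost is thus at least $m+2m^2$, or $m+4m^2$ in the deterministic case. ∎

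A provider that controlled the consumers individually could spread the correction over its window. A common price forces it to make the correction in a single period.

### C. Sliding-Window Heuristic

In each period $k\le K-W+1$, the Sliding-Window heuristic [1] finds prices that minimize the cost of periods $k,\dots,k+W-1$, given the earlier prices. It keeps the first of these prices, or all of them in the final window.

**Theorem IV.2.** *On chain instances, Sliding-Window has ratio at least $(1+2\sqrt W)^{K/W-1}$. This is superpolynomial in $K$ whenever $W=o(K)$.*

*Proof.* Let $r>1$ be a rational number with
$$\frac{r-1}{r+1}\,(r^{2W}-1)<1.\tag{4}$$
Choose a positive integer $a_0$ such that $a_k=a_0r^k$ is an integer for all $k<K$. Let $c_1=a_0$, and let the other $c_k$ be zero. If we redefine $y_0=a_0$, then (3) reads $e_k=y_{k-1}-y_k$. Letting nobody wait shows that $\mathrm{OPT}\le a_0^2$.

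Suppose that $k\le K-W$ and $y_{k-1}=a_{k-1}$. Any plan with $y_k=0$ costs at least $a_{k-1}^2$. The plan that defers throughout the window costs
$$a_{k-1}^2(r-1)^2\sum_{i=0}^{W-1}r^{2i},$$
which is smaller by (4). So the heuristic chooses $y_k=a_k$, and by induction $y_{K-W}=a_{K-W}$. Since $y_K=0$, some later error is at least $a_{K-W}$. The ratio is therefore at least $r^{2(K-W)}$.

Now let $r^{2W}=1+2\sqrt W$. Since $(r-1)/(r+1)\le\frac12\ln r$, the left side of (4) is at most $\ln(1+2\sqrt W)/(2\sqrt W)<1$. A slightly larger rational $r$ also satisfies (4), which proves the bound.

Finally, the bound is at least $3^{\sqrt K-1}$ if $W\le\sqrt K$, and at least $K^{(K/W-1)/4}$ otherwise. ∎

Unlike the instances of Theorem IV.1, these instances use groups whose sizes grow geometrically.

### D. Greedy Heuristic

The Greedy heuristic is Sliding-Window with $W=1$.

**Theorem IV.3.** *The ratio of Greedy lies between $4^{K-1}$ and $4^K$.*

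*Proof.* For $W=1$, condition (4) says that $r<2$. Letting $r$ tend to 2 gives the lower bound.

For the upper bound, let $\Delta_k=\|q_k-q_k^*\|$. Greedy could post $\lambda^*(k)$, so $|e_k|\le\Delta_{k-1}+|e_k^*|$. Since acceptance sets are nested, one case of Lemma III.1 applies, and
$$\Delta_k\le\Delta_{k-1}+|e_k|+|e_k^*|\le2(\Delta_{k-1}+|e_k^*|).$$
Hence $|e_k|\le\sum_{i=0}^{k-1}2^i|e^*_{k-i}|$. The triangle inequality gives $\|e\|_2\le(2^K-1)\|e^*\|_2$. ∎

### E. Polynomial-Time Algorithms

Theorem IV.1 says nothing when the whole instance is known. Almost the same bound then holds for computational reasons, provided that some consumers find waiting twice as costly as others.

**Theorem IV.4.** *Fix $\epsilon\in(0,1)$. Suppose that $N$ is part of the input, and that each consumer follows one of the two policies*
$$\tau_t=\tau_1-(t-1)\qquad\text{or}\qquad\tau_t=\tau_1-2(t-1).$$
*It is NP-hard to approximate the minimum MSE within a factor $K^{1-\epsilon}$, even with unit demands and constant supply. No randomized polynomial-time algorithm has this ratio unless NP = RP.*

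The proof is in the appendix.

## V. Algorithms

Sections V-A and V-B allow any $N$ and any number of policies.

### A. Randomized Greedy

*1) Algorithm Description:* Let $v$ be a state after the arrivals of period $k$, and let $U_i=v(C^i)$. The operation $\mathrm{Round}(v)$ chooses an acceptance set as follows.

1. If $S(k)\le U_1$, it chooses $C^1$.
2. If $S(k)>U_p$, it chooses $C^p$.
3. Otherwise, $U_i<S(k)\le U_{i+1}$ for a unique $i$. It chooses $C^{i+1}$ with probability $(S(k)-U_i)/(U_{i+1}-U_i)$, and $C^i$ with the remaining probability.

*Randomized Greedy* applies Round to the true state in every period.

We also need a deterministic operation $\mathrm{Split}(v)$, which is used only in simulation. It agrees with Round in cases 1 and 2. In case 3, it removes all demand in $C^i$, and then $S(k)-U_i$ further units from $C^{i+1}\setminus C^i$, taken in a fixed order.

**Lemma V.1.** *Let a price take $q$ to $q'$ in period $k$, with error $e^*$. For every state $v$, there is a sign $\sigma\in\{-1,1\}$ such that every outcome $v'$ of $\mathrm{Round}(v)$ or $\mathrm{Split}(v)$, with its error $e$, satisfies*
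$$\|v'-q'\|\le\|v-q\|+|e^*|+\sigma e.$$
*Moreover, $\mathbb E[\sigma e]\le0$ for Round, and $\sigma e\le0$ for Split.*

*Proof.* Let $C^h$ be the acceptance set of the given price. In case 1, we apply Lemma III.1(b) and take $\sigma=-1$; here $e\ge0$. In case 2, we apply part (a) and take $\sigma=1$; here $e<0$.

In case 3, part (a) applies to all outcomes if $h\le i$, and part (b) applies to all outcomes if $h\ge i+1$. So a single sign works. The error of Round has mean zero, and the error of Split is zero. ∎

**Lemma V.2.** *Let $Z_0,\dots,Z_n$ be a nonnegative supermartingale that starts at a constant $B$, and let $a>0$. Then*
$$\Pr\Big[\max_tZ_t>a\ \text{ or }\ \sum_t(Z_t-Z_{t-1})^2>a^2\Big]\le\frac{2B}{a}.$$

*Proof.* We may assume that $B\le a$. Stop the process when it first exceeds $a$, which does not change the event. Let $\phi(z)=2az-z^2$ for $0\le z\le a$, and $\phi(z)=a^2$ for $z>a$. For $z\in[0,a]$ and $z'\ge0$,
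$$\phi(z')+(z'-z)^2\,\mathbf 1[z'\le a]\le\phi(z)+2(a-z)(z'-z).$$
This is an identity if $z'\le a$, and follows from concavity otherwise. Since $a-z\ge0$, the process
$$\phi(Z_t)+\sum_{s=1}^t(Z_s-Z_{s-1})^2\,\mathbf 1[Z_s\le a]$$
is a nonnegative supermartingale. Its initial value is at most $2aB$, and on the event in question its final value is at least $a^2$. Markov's inequality completes the proof. ∎

**Theorem V.3.** *For every $\delta\in(0,1)$, Randomized Greedy has cost at most $4K\cdot\mathrm{OPT}/\delta^2$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma V.1 against $\lambda^*$ in every period. The sign $\sigma_k$ is determined before the coin of period $k$ is tossed, so
$$Z_k=B_K+\sum_{t\le k}\sigma_te_t$$
is a supermartingale. Summing the inequalities of the lemma gives $Z_k\ge\|q_k-q_k^*\|\ge0$. The sum of the squared increments of $Z$ is exactly the cost.

If $B_K=0$, then $Z$ is identically zero. Otherwise, we apply Lemma V.2 with $a=2B_K/\delta$ and use (1). ∎

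### B. Restarted Greedy

*1) Algorithm Description:* Theorem V.3 does not bound the expected cost, because Round may release a very large group with a small probability. To prevent this, Algorithm 1 maintains two simulated states. The state $f$ follows Split, and the state $v$ follows Round and determines the prices. When a draw would take $v$ too far from $f$, or would accumulate too much error, the algorithm discards the draw and resets $v$ to $f$.

**Algorithm 1: Restarted Greedy**

```
1  f = v = 0;  β = 1;  V = 0
2  for k = 1 to K do
3      add the arrivals of period k to f and v;  f' = Split(f)
4      draw Round(v), obtaining a price λ, a state v' and an error ê
5      if ‖v' − f'‖ > β  or  V + ê² > β²  then      (restart)
6          v = f;  β = 2β;  V = 0;  go to line 4
7      post λ;  f = f';  v = v';  V = V + ê²
```

The *windowed version* runs Algorithm 1 for the first $K-W$ periods. The rest of the instance is then visible, and it chooses the remaining prices optimally by exhaustive search.

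**Theorem V.4.** *Restarted Greedy is online, runs in polynomial time, and has ratio $O(K)$. Its windowed version has ratio $O(K-W+1)$. The constants are absolute. Consequently, the best ratio of a randomized algorithm with window $W$ is $\Theta(K-W+1)$, for every $N\ge2$ and any number of policies.*

*Proof.* A *phase* is a part of the run during which $\beta$ is fixed. The simulated consumption within a phase is at most $\sum_jd_j$. So no restart occurs once $\beta\ge\sum_jd_j+\sum_kS(k)$, and the running time is polynomial.

Consider the first $m$ periods of Algorithm 1, and put $B=B_m$. Let $f_k$ and $v_k$ be the simulated states at the end of period $k$. By Lemma V.1,
$$\|f_k-q_k^*\|\le B_k.\tag{5}$$

*The probability of a restart.* Condition on the history up to the start of a phase, which occurs in some period $s\le m$. Imagine applying Round from then until period $m$, with fresh coins and without the test of line 5. The phase agrees with this process up to and including its first discarded draw. The process starts from $f$, so by (5) and Lemma V.1 it satisfies
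$$Z_k:=B+\sum_{t=s}^k\sigma_t\hat e_t\ \ge\ \|v_k-q_k^*\|\ \ge\ \|v_k-f_k\|-B.$$
In particular, $Z$ is a nonnegative supermartingale that starts at $B$.

A restart requires either $Z_k>\beta-B$ for some $k$, or $\sum_t\hat e_t^2>\beta^2$. If $\beta\ge3B$, then Lemma V.2 with $a=\beta-B$ bounds its probability by
$$\frac{2B}{\beta-B}\le\frac{3B}{\beta}.$$

If $B=0$, then $Z$ is identically zero. There is then no error and no restart, and $q_m=q_m^*$. In this case (6) and (7) below hold with $b=0$.

Otherwise $B\ge1$. Let $b$ be the value of $\beta$ after period $m$, and let $\beta_0$ be the power of two in $[3B,6B)$. A phase with $\beta=2^t\beta_0$ ends in a restart with conditional probability at most $2^{-t}$. Hence $\Pr[b\ge2^i\beta_0]\le2^{-i(i-1)/2}$, and
$$\mathbb E[b^2]\le\beta_0^2\Big(1+\sum_{i\ge1}4^i\,2^{-i(i-1)/2}\Big)\le27\beta_0^2.$$
Thus
$$\mathbb E[b^2]\le1000B^2.\tag{6}$$

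*The true errors.* Let $\hat e_k$ now denote the simulated error of the draw accepted in period $k$. The accepted draws of a phase have squared errors that sum to at most $\beta^2$. So $\sum_{k\le m}\hat e_k^2\le\frac43b^2$.

A restart moves $v$ by $\|v-f\|$, which is at most the value of $\beta$ before it is doubled. All restarts together therefore move $v$ by at most $b$. Apart from restarts, $v$ and the true state receive the same arrivals and the same prices. Summing (2) gives
$$\sum_{k\le m}|e_k-\hat e_k|+\|q_m-v_m\|\le b.$$
We also have $\|v_m-f_m\|\le b$. With (5) and the triangle inequality, we obtain
$$\sum_{k\le m}e_k^2\le9b^2,\qquad\|q_m-q_m^*\|\le2b+B.\tag{7}$$
For $m=K$, inequalities (1), (6) and (7) give the ratio $O(K)$.

*The windowed version.* Let $m=K-W$. One possible continuation posts $\lambda^*(k)$ for all $k>m$. By (2) and (7), its errors satisfy $\sum_{k>m}|e_k-e_k^*|\le2b+B$. The optimal continuation is no worse, so
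$$\mathrm{cost}\le9b^2+\big(\sqrt{\mathrm{OPT}}+2b+B\big)^2\le21b^2+3B^2+3\,\mathrm{OPT}.$$
By (1) and (6), the expected cost is $O(m+1)\cdot\mathrm{OPT}$. Theorem IV.1 gives the matching lower bound. ∎

*2) Drawbacks:* The constants are large, and we have not tried to optimize them. The last step of the windowed version takes time exponential in $W$, as does each step of Sliding-Window. The guarantee also depends on randomization, which the next algorithm avoids at the cost of a weaker bound.

### C. A Deterministic Algorithm for One Policy

Let $H_k=e_1+\dots+e_k$. *Error Diffusion* [4] chooses the price in period $k$ so as to minimize $|H_k|$, whereas Greedy minimizes $|e_k|$.

**Theorem V.5.** *If all consumers follow one policy, then Error Diffusion has ratio at most $4K^2$.*

*Proof.* Consider the consumers whose last period is at most $h$. Let $A_k(h)$ be their demand that arrives in period $k$, and let $Q_k(h)$ be their pending demand at the end of that period. With one policy, consumption proceeds in order of deadlines. Hence $Q_k(h)=\max\{Q_{k-1}(h)+A_k(h)-u(k),0\}$. Marking the optimal solution with stars, we get
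$$Q_k(h)+H_k=\max\{Q_{k-1}(h)+H_{k-1}+A_k(h)-S(k),\ H_k\},$$
$$Q_k^*(h)=\max\{Q_{k-1}^*(h)-e_k^*+A_k(h)-S(k),\ 0\}.$$

We show by induction that $|H_k|\le B_k$, and that $|Q_k(h)+H_k-Q_k^*(h)|\le B_k$ for all $h$. Both claims hold for $k=0$.

Suppose that $\lambda^*(k)$ is accepted by exactly those present consumers whose last period is at most $h$. Posting this price would give the accumulated error
$$H_{k-1}+Q_{k-1}(h)-Q_{k-1}^*(h)+e_k^*,$$
whose absolute value is at most $B_k$. Hence $|H_k|\le B_k$. For every $h$, the corresponding arguments of the two maxima above now differ by at most $B_k$. This proves the second claim.

It follows that $|e_k|\le2B_K$ for all $k$. By (1), the cost is at most $4KB_K^2\le4K^2\cdot\mathrm{OPT}$. ∎

## VI. Conclusion

We showed that the best worst-case ratio of a randomized algorithm for matching demand to supply with window $W$ is $\Theta(K-W+1)$. A window that covers half of the horizon thus improves the best ratio by only a constant factor. Changing the decision rule helps far more, since randomization and restarts reduce the ratio of Greedy from $\Theta(4^K)$ to $O(K)$. With two policies and long deadlines, no polynomial-time algorithm improves the exponent of $K$, even offline, unless NP = RP. It remains open whether a deterministic online algorithm can attain ratio $O(K)$.

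## Appendix: Hardness of Approximation

We prove Theorem IV.4 by a reduction from the following NP-complete problem [10].

**Positive One-in-Three SAT**

*Given:* A collection of clauses, each consisting of three unnegated Boolean variables.

*Question:* Is there an assignment that makes exactly one variable true in each clause?

Each bit is stored as the presence or absence of pending demand of order $M$. As in Theorem IV.1, writing a bit slowly costs order $M$, while changing it at once costs at least $M^2$. Consumers of the second policy overtake those of the first as time passes. This lets us write the bits in one order and test them in another.

### A. A System of Equations

Let $\ell$ be the number of variable occurrences. List the occurrences in each of the rows $0,\dots,R$, subject to three conditions:

- In row 0, the occurrences of each variable are consecutive.
- In row $R$, the occurrences in each clause are consecutive.
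- Successive rows are equal or differ by one exchange of neighbors.

We can take $R$ even, with $2\le R\le\ell^2$. Number the $n=(R+1)\ell$ *cells* row by row, so that cell $c+\ell$ lies below cell $c$.

The cells of one variable in row 0 form a *block*, and every other cell is a block by itself. We seek bits $z_1,\dots,z_n$ that are constant on blocks and satisfy the following equations.

- For a cell $c$ outside row $R$ whose occurrence keeps its position in the next row: $z_c+z_{c+\ell}=1$.
- For cells $c,c+1$ whose occurrences are exchanged in the next row: $(z_c+z_{c+1+\ell})+2(z_{c+1}+z_{c+\ell})=3$.
- For cells $c,c+1,c+2$ that form a clause in row $R$: $z_c+z_{c+1}+z_{c+2}=1$.

In the second kind of equation, parity forces both brackets to equal 1. So the first two kinds say exactly that the bit of each occurrence is complemented from one row to the next. Since $R$ is even, the system is solvable if and only if the formula is a yes-instance.

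The equations correspond to intervals $I$ that partition the cells, and each has the form
$$\sum_{c\in I}\big(\alpha_cz_c+\gamma_{c+\ell}z_{c+\ell}\big)=s_I.\tag{8}$$
The second term is absent in row $R$. Here $\alpha_c\in\{1,2\}$ for all $c$, and $\gamma_c\in\{1,2\}$ for $c>\ell$. We put $\gamma_c=0$ for $c\le\ell$. In each equation, the coefficients sum to at most 6, and $s_I\le3$.

### B. The Pricing Instance

Let
$$M=(1024n^4)^{\lceil1/\epsilon\rceil},\qquad L=8n(M+1),\qquad N=K=(\ell+n+1)L,\qquad\tau_1=2K.$$
A consumer has *type* $g\in\{1,2\}$ if her policy is $\tau_t=\tau_1-g(t-1)$. If her last period is $D$, she accepts in period $k$ exactly when the discount $\tau_1-\lambda(k)$ is at least $g(D-k)$. We call $g(D-k)$ her *rank*.

Each cell $c$ has up to two consumers, called *tokens*:

- one of type 1, with demand $\alpha_cM$ and last period $(\ell+c)L$;
- if $c>\ell$, one of type 2, with demand $\gamma_cM$ and last period $(\ell+c)L/2$.

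Each token represents one term of one equation (8). Direct substitution gives two facts.

**(F1)** In periods $1,\dots,L/8$, the tokens of cell $c$ have ranks in $[(\ell+c)L-L/4,\ (\ell+c)L)$. So tokens are ordered by cell, and all their ranks exceed 1.

**(F2)** In periods $\ell L+1,\dots,\ell L+L/8$, the type-1 token of cell $c$ and the type-2 token of cell $c+\ell$ have ranks in $[cL-L/4,\ cL)$. So tokens are ordered by equation.

*Writing.* Starting in period 1, the blocks receive consecutive stages of $M+1$ periods each, in decreasing order of their cells. These stages end by period $L/8$. For a given block, let $w$ be the sum of $\alpha_c+\gamma_c$ over its cells.

- In the $i$-th period of its stage, for $i=1,\dots,M$, the supply is $iw$. A type-1 *helper* arrives, with demand $iw$ and time to go 2.
- In the last period of its stage, the supply is $Mw$. The tokens of the block arrive, with total demand $Mw$. By (F1), they rank below all tokens that arrived earlier.

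*Testing.* Starting in period $\ell L+1$, the equations receive two consecutive periods each, in increasing order of their intervals. This takes at most $2n\le L/8$ periods.

- In the first period of equation $I$, the supply is $s_IM$. A type-1 *separator* arrives, with demand $7M$ and last period $(\ell+\max I)L+L/2$.
- In the second period, the supply is $7M$.

By (F2), in these two periods the separator ranks strictly above the tokens of its equation and strictly below the tokens of later equations.

All other periods have no supply and no arrivals.

### C. Yes-Instances

Let $z$ solve the system. For a block with bit 0, we offer discount 1 in the first $M$ periods of its stage, so that each helper consumes on arrival. In the last period, we release exactly the tokens of the block. All these errors are zero.

For a block with bit 1, we offer no discount during its stage. Each helper consumes one period after she arrives. The first $M$ errors equal $-w$, the last error is zero, and the tokens remain pending.

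We offer no discount between writing and testing. The pending tokens of equation $I$ then have total demand $s_IM$. We release them in its first period and release the separator in its second, with no error. The values $w$ sum to at most $4n$, so
$$\mathrm{OPT}\le16n^2M.$$

### D. No-Instances

Suppose that some prices have cost less than $M^2$, so that every error is less than $M$ in absolute value. We construct a solution of the system.

No token consumes in a period in which a helper arrives. Otherwise that helper, who has rank 1, would consume as well, and the error would be at least $M$. In every other period, the supply and all pending demands are multiples of $M$, so the error is zero.

Consider the last period of a stage. If the last helper is pending, she must consume $Mw$, and so no token consumes. If she is not pending, tokens of total demand $Mw$ consume, and by (F1) they are exactly the tokens of the block. In neither case is an earlier token affected.

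Set $z_c=1$ on the block in the first case, and $z_c=0$ in the second. Nothing is consumed in the periods without supply. So, when testing begins, the tokens of cell $c$ are pending exactly if $z_c=1$.

We check the equations in order. Assume that the tokens and separators of all equations before $I$ are gone, and that no other token has consumed during testing. The pending tokens of $I$ have total demand $PM$, where $P\le6$ is the left side of (8).

The consumption in the first period is $s_IM<7M$. It excludes the separator, so it comes entirely from tokens of $I$. The consumption in the second period is $7M$, which exceeds the demand $(P-s_I)M$ of the remaining tokens of $I$. It therefore includes the separator, and with her all those tokens. Hence $P=s_I$, and no later token consumes. This completes the induction.

The formula is thus a yes-instance. Equivalently, every no-instance has
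$$\mathrm{OPT}\ge M^2.$$

### E. The Gap

Since $\ell+1\le n$, we have $M<K\le32n^2M$. The choice of $M$ gives $K^\epsilon>1024n^4$, so
$$\frac{M^2}{16n^2M}\ \ge\ \frac{K}{512n^4}\ >\ 2K^{1-\epsilon}.$$
On a yes-instance, a deterministic algorithm with ratio $K^{1-\epsilon}$ therefore returns prices of cost less than $M^2$. By Markov's inequality, a randomized one does so with probability at least $1/2$. On a no-instance, no such prices exist.

For fixed $\epsilon$, all numbers in the construction are polynomial in $\ell$. We may therefore replace each consumer by identical consumers of unit demand. We may also raise the supply in every period to a common value, adding an equal amount of demand with time to go 1. Neither change affects any error, which completes the proof of Theorem IV.4. ∎
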